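# Modifying the inertia of a block matrix with a prescribed eigenvalue gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higham and Cheng found the smallest perturbation to the (1,1) block of a nonsingular symmetric matrix that creates a given number of extra nonnegative eigenvalues. The resulting matrix is singular. We treat the more general problem in which a given number of eigenvalues must lie at or below $a$ and all the others at or above $b\ge a$, so that both the inertia and a bound on the inverse can be prescribed. For any unitarily invariant norm we characterize the minimum by a one-parameter family of inertia conditions. For the 2-norm, when $a$ and $b$ are not eigenvalues of the original matrix, this gives an exact formula that reduces to Higham and Cheng's for $a=b=0$. For rational data, a bound on the 2-norm minimum can be tested in polynomial time, whereas the same question is NP-hard in the Schatten $p$-norm for every rational $p\ge1$.

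*AMS classification:* 65F15; 15A42; 15A60

*Keywords:* Inertia; Eigenvalue gap; KKT matrix; Matrix nearness problem; Unitarily invariant norm

## 1. Introduction

Newton methods for nonconvex optimization often have to alter a symmetric matrix before solving a linear system with it. The change should be small, the new matrix should have the correct inertia, and its inverse should not be large. In constrained problems the matrix has the form

$$
C=\begin{bmatrix}H&A\\A^T&-D\end{bmatrix},\qquad H=H^T\in\mathbb R^{n\times n},\quad D=D^T\in\mathbb R^{m\times m},\tag{1.1}
$$

and only $H$ may be changed. Higham and Cheng [8] determined the smallest change that brings the eigenvalues of the wrong sign to the origin. They suggested moving these eigenvalues to a positive tolerance in practice. Doing so, however, can draw the remaining negative eigenvalues towards zero. Our aim is to find the smallest perturbation that controls the eigenvalues on both sides of the origin.

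In Section 2 we state the problem and discuss earlier work. Section 3 contains two known lemmas on quadratic forms, and in Section 4 we derive inertia properties of a matrix of twice the order of $C$. In Section 5 we determine when an interval in the Loewner order contains a matrix with a given eigenvalue gap. The main result is in Section 6, where we characterize the minimal perturbation for any unitarily invariant norm and give a formula for the 2-norm, valid when the endpoints of the gap are not eigenvalues of $C$. Section 7 explains why the formula is confined to the 2-norm: in each Schatten $p$-norm with rational $p\ge1$ the general problem is NP-hard. Section 8 describes how the formula can be evaluated and a perturbation constructed.

## 2. A two-sided problem and its background

Eigenvalues of a symmetric matrix are ordered $\lambda_1\le\lambda_2\le\cdots$. We set $\lambda_i=-\infty$ if $i\le0$ and $\lambda_i=+\infty$ if $i$ exceeds the order of the matrix. The numbers of positive, negative and zero eigenvalues are $i_+$, $i_-$ and $i_0$, and $X\preceq Y$ means that $Y-X$ is positive semidefinite.

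Let $N=n+m$ and $E=[\,I_n\ \ 0\,]^T\in\mathbb R^{N\times n}$. Given $a\le b$ and an integer $q$ with $0\le q\le N$, define

$$
\mathcal S=\{\,Y=Y^T\in\mathbb R^{N\times N}:\ \lambda_q(Y)\le a,\ \ \lambda_{q+1}(Y)\ge b\,\}.
$$

We wish to find

$$
\psi=\min\{\,\|\Delta H\|:\ \Delta H=\Delta H^T,\ \ C+E\,\Delta H\,E^T\in\mathcal S\,\},\tag{2.1}
$$

with $\psi=\infty$ if no perturbation is feasible. We write $\psi_2$ for the minimum in the 2-norm (the spectral norm). No rank or definiteness assumptions are made on the blocks of $C$. Two cases are of particular interest.

1. For $a=-\delta$, $b=\delta>0$ and $q=m$, the condition $Y\in\mathcal S$ says that $Y$ has inertia $(n,m,0)$ and $\|Y^{-1}\|_2\le1/\delta$. For a Karush–Kuhn–Tucker (KKT) matrix, in which $D=0$ and $A$ has rank $m$, this inertia is equivalent to second order sufficiency [5].
2. For $a=b=0$ and $q=i_-(C)-k$ with $k\ge1$, we recover the problem of [8]. Only $\lambda_{q+1}\ge0$ is imposed there, but a minimal perturbation gives $\lambda_{q+1}=0$, since otherwise it could be scaled down.

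In the second case, suppose that $C$ is nonsingular and that $E^TC^{-1}E$ has eigenvalues $\gamma_1\le\cdots\le\gamma_n$ with orthonormal eigenvectors $v_i$. Theorem 6.2 of [8] says that the problem is feasible precisely when $\gamma_k<0$, and that $-\sum_{i\le k}\gamma_i^{-1}v_iv_i^T$ is then optimal in every unitarily invariant norm. By Theorem 6.3 of [8], $-\gamma_k^{-1}I$ is also optimal in the 2-norm. Applied to $C-bI$ or $aI-C$, these results handle either constraint in (2.1) on its own. We will see that the resulting lower bounds for $\psi_2$ can both be too small by an arbitrary factor.

Several neighbouring problems have been studied; see [12] for a survey of matrix nearness problems. Gracia and Velasco [6] and Eslahchi and Kokabifar [3] perturb one diagonal block so that given numbers become eigenvalues, which does not keep the other eigenvalues out of an interval. Greif and Varah [7] minimize the condition number over modifications of given rank. Wang and Xia [14] express the extreme eigenvalues of the projected Hessian through a penalized matrix. We know of no earlier solution of (2.1) for $a<b$.

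Our formula optimizes an eigenvalue of a doubled matrix over one scalar. This device is familiar from the real stability radius [13], the real perturbation values [1] and Malyshev's formula for the distance to a multiple eigenvalue [11].

## 3. Two lemmas on quadratic forms

The first lemma is a standard variant of [8, Lemma 6.1].

**Lemma 3.1.** *Let $K$ be symmetric and nonsingular, let $\Gamma$ be symmetric positive definite, and let $K'=K+W\Gamma^{-1}W^T$. Then*

$$
i_+(K')=i_+(K)+i_-(\Gamma+W^TK^{-1}W),\qquad i_0(K')=i_0(\Gamma+W^TK^{-1}W).
$$

**Proof.** The matrix $\begin{bmatrix}K&W\\W^T&-\Gamma\end{bmatrix}$ is congruent both to $\operatorname{diag}(K,-\Gamma-W^TK^{-1}W)$ and to $\operatorname{diag}(K',-\Gamma)$. □

The second lemma is equivalent to a max–min principle stated by Karow [9]. For $d=1$ it is a form of Yuan's lemma [15], and Li and Sze [10] prove a related result on common isotropic subspaces. We include a proof because it shows how to construct the subspace.

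**Lemma 3.2 (Karow).** *Let $P$ and $S$ be real symmetric matrices with $i_+((1-\beta)P+\beta S)\ge d$ for all $\beta\in[0,1]$. Then there is a subspace of dimension $d$ on which both $P$ and $S$ are positive definite.*

**Proof.** By compactness, the hypothesis persists under small perturbations. We may therefore subtract a small positive multiple of $I$ from both matrices and then make a still smaller generic perturbation. A subspace that serves for the new pair also serves for the old one. Hence we can assume that $P$ and $S$ are nonsingular and that $S^{-1}P$ has distinct eigenvalues.

Eigenvectors $z,z'$ for different eigenvalues satisfy $z^TPz'=z^TSz'=0$, and $z^TSz\ne0$ because $S$ is nonsingular. Thus the real space splits into lines, spanned by the real eigenvectors, and planes, one for each conjugate pair. These are mutually orthogonal with respect to both forms.

Suppose $Pz=\lambda Sz$ with $\lambda$ nonreal. Scale $z$ so that $z^TSz=\lambda^{-1/2}$, using the principal root. For $w=\operatorname{Re}z$ we have

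$$
w^TSw=\tfrac12\operatorname{Re}\lambda^{-1/2}>0,\qquad w^TPw=\tfrac12\operatorname{Re}\lambda^{1/2}>0,
$$

and replacing $z$ by $\mathrm iz$ reverses both signs. So each plane contributes exactly one to $i_+((1-\beta)P+\beta S)$ for every $\beta$, and it contains a vector on which both forms are positive.

To a real eigenvector $z$ attach the affine function $z^T((1-\beta)P+\beta S)z$, which is nonzero at $\beta=0$ and $\beta=1$. Let $d_0$ be the number of planes plus the number of these functions that are positive throughout $[0,1]$. If $d_0\ge d$ we are done, so suppose $d'=d-d_0>0$.

After scaling, the functions that change sign are $\beta-u_i$, with eigenvectors $z_i$, and $v_j-\beta$, with eigenvectors $z_j'$, where $u_1<u_2<\cdots$ and $v_1>v_2>\cdots$. The hypothesis at $\beta=1$ shows that there are at least $d'$ of the $u_i$. The hypothesis at $\beta=u_i$ then shows that $v_{d'+1-i}>u_i$ for $i=1\colon d'$. Both forms take the positive value $v_{d'+1-i}-u_i$ at $z_i+z'_{d'+1-i}$. We now have $d_0+d'=d$ vectors that are positive and mutually orthogonal for both forms, and their span is the required subspace. □

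## 4. Inertia properties of a doubled matrix

Put $\mu=(a+b)/2$ and $r=(b-a)/2$. For symmetric $Y\in\mathbb R^{N\times N}$ and $0<\tau\le1$, define

$$
T_\tau(Y)=\begin{bmatrix}-r\tau I&Y-\mu I\\Y-\mu I&-r\tau^{-1}I\end{bmatrix}.
$$

If neither $a$ nor $b$ is an eigenvalue of $Y$, and $B$ has $N$ rows, we associate with the pair $(Y,B)$ the matrices

$$
G_z=B^T(Y-zI)^{-1}B\quad(z=a,b),\qquad F=\tfrac12(G_b-G_a),\qquad G=\tfrac12(G_b+G_a).\tag{4.1}
$$

Note that

$$
F=rB^T\big((Y-aI)(Y-bI)\big)^{-1}B.\tag{4.2}
$$

**Lemma 4.1.** *If $Y$ has no eigenvalue in $(a,b)$, then $T_\tau(Y)$ has at least $N$ nonnegative eigenvalues. If $Y$ has $k$ eigenvalues in $(a,b)$ and none equal to $a$ or $b$, then $T_\tau(Y)$ is nonsingular, $i_+(T_\tau(Y))=N-k$, and*

$$
\begin{bmatrix}B&0\\0&B\end{bmatrix}^TT_\tau(Y)^{-1}\begin{bmatrix}B&0\\0&B\end{bmatrix}
=\begin{bmatrix}\tau^{-1}F&G\\G&\tau F\end{bmatrix}=:\mathcal G(\tau).\tag{4.3}
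$$

**Proof.** Diagonalizing $Y$ splits $T_\tau(Y)$ into $2\times2$ blocks, one for each eigenvalue $y$ of $Y$. Such a block has nonpositive trace and determinant $-(y-a)(y-b)$, which gives the eigenvalue counts. For $y\ne a,b$ its inverse is

$$
\frac1{(y-a)(y-b)}\begin{bmatrix}r\tau^{-1}&y-\mu\\y-\mu&r\tau\end{bmatrix},
$$

and (4.3) follows by partial fractions. □

The next lemma produces members of $\mathcal S$. The update has the same form as in [8], but its subspace must now be compatible with two quadratic forms.

**Lemma 4.2.** *Let the symmetric matrix $L\in\mathbb R^{N\times N}$ have $\ell$ eigenvalues in $(a,b)$ and none equal to $a$ or $b$, and suppose $j=i_-(L-bI)-q\ge\ell$. Form (4.1) from $(L,B)$. Suppose that $V$ has $j$ orthonormal columns, that $\Gamma=-V^TG_bV\succeq\frac12I$, and that $V^TFV$ has at least $\ell$ nonpositive eigenvalues. Then*

$$
Y=L+BV\Gamma^{-1}V^TB^T
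$$

*belongs to $\mathcal S$ and satisfies $L\preceq Y\preceq L+2BB^T$. (For $j=0$ we take $Y=L$.)*

**Proof.** The bounds follow from $0\preceq V\Gamma^{-1}V^T\preceq2I$. We have $\Gamma+V^TG_bV=0$ and $\Gamma+V^TG_aV=-2V^TFV$. Lemma 3.1 therefore gives

$$
i_+(Y-bI)+i_0(Y-bI)=i_+(L-bI)+j=N-q
$$

and

$$
i_+(Y-aI)=i_+(L-aI)+i_+(V^TFV)\le\big(i_+(L-bI)+\ell\big)+(j-\ell)=N-q.
$$

These relations imply $\lambda_{q+1}(Y)\ge b$ and $\lambda_q(Y)\le a$, respectively. □

## 5. Opening a gap: A Loewner interval

In this section the block structure of $C$ plays no role.

**Theorem 5.1.** *Let $C,R\in\mathbb R^{N\times N}$ be symmetric, with $R\succeq0$. There exists $Y\in\mathcal S$ with $C-R\preceq Y\preceq C+R$ if and only if*

$$
\lambda_q(C-R)\le a,\qquad\lambda_{q+1}(C+R)\ge b,\tag{5.1}
$$

*and*

$$
\lambda_{N+1}\big(T_\tau(C)+\operatorname{diag}(R,R)\big)\ge0\quad\text{for all }\tau\in(0,1].\tag{5.2}
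$$

**Proof.** If $Y$ exists, then (5.1) follows from the monotonicity of eigenvalues. Moreover,

$$
T_\tau(C)+\operatorname{diag}(R,R)-T_\tau(Y)=\begin{bmatrix}R&C-Y\\C-Y&R\end{bmatrix}
$$

is orthogonally similar to $\operatorname{diag}(R+C-Y,\ R-C+Y)\succeq0$. Hence Lemma 4.1 gives (5.2).

For the converse it suffices to find $Y$ with $R$ replaced by $R+\epsilon I$, for a sequence of positive $\epsilon$ tending to zero. Indeed, these matrices $Y$ are bounded and $\mathcal S$ is closed. We can therefore assume that the inequalities (5.1) and (5.2) are strict, that $R=BB^T$ with $B$ square and nonsingular, and that neither $a$ nor $b$ is an eigenvalue of $L=C-R$.

Define $\ell$, $j$, $G_b$, $F$ and $G$ from $(L,B)$ as in Lemma 4.2, and put

$$
P=-G_b-\tfrac12I.
$$

Since $\lambda_q(L)<a$, we have $j=i_-(L-aI)+\ell-q\ge\ell$. The matrix $C+R-bI=L-bI+2BB^T$ has at least $N-q$ positive eigenvalues. Lemma 3.1 gives $i_+(L-bI)+i_+(P)\ge N-q$, that is,

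$$
i_+(P)\ge j.\tag{5.3}
$$

The key observation is that

$$
T_\tau(C)+\operatorname{diag}(R,R)=T_\tau(L)+WW^T,\qquad W=\begin{bmatrix}B\\B\end{bmatrix}.
$$

By (4.3) and the relation $G=G_b-F$,

$$
I+W^TT_\tau(L)^{-1}W=I+(\tau+\tau^{-1})F+2G=-2(P-\theta F),\qquad\theta=\tfrac12(\tau+\tau^{-1})-1.
$$

Lemmas 3.1 and 4.1 turn the strict form of (5.2) into $N-\ell+i_+(P-\theta F)\ge N$. As $\tau$ ranges over $(0,1]$, $\theta$ ranges over $[0,\infty)$. Also, (4.2) and Sylvester's law of inertia determine $i_+(-F)$. Thus

$$
i_+(P-\theta F)\ge\ell\quad\text{for all }\theta\ge0,\qquad i_+(-F)=\ell.\tag{5.4}
$$

By Lemma 3.2 there is a subspace of dimension $\ell$ on which both $P$ and $-F$ are positive definite. By (5.3), $P$ has at least $j-\ell$ positive eigenvalues on the $P$-orthogonal complement of this subspace. We can therefore enlarge the subspace to one of dimension $j$ on which $P$ is positive definite. An orthonormal basis $V$ of the larger subspace satisfies the hypotheses of Lemma 4.2, which supplies $Y$. □

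Every Loewner interval has the form $[C-R,C+R]$. The theorem therefore also covers weighted bounds on the perturbation and sign restrictions such as $0\preceq\Delta H\preceq tI$.

## 6. Opening a gap: A structured perturbation

We return to (2.1). Let $R_1\in\mathbb R^{n\times n}$ be positive semidefinite and put $R=ER_1E^T$. If $C-R\preceq Y\preceq C+R$, then $0\preceq Y-C+R\preceq2R$. The (2,2) block of $Y-C+R$ is then zero, and by semidefiniteness so are its off-diagonal blocks. The interval $[C-R,C+R]$ thus consists exactly of the matrices

$$
C+E\,\Delta H\,E^T\quad\text{with}\quad-R_1\preceq\Delta H\preceq R_1.\tag{6.1}
$$

This leads to our main result.

**Theorem 6.1.** *Let $C$ be given by (1.1), let $a\le b$, and let $0\le q\le N$.*

(a) *For any unitarily invariant norm, $\psi$ is the minimum of $\|R_1\|$ over all $R_1\succeq0$ such that $R=ER_1E^T$ satisfies (5.1) and (5.2). For $t\ge0$, we have $\psi_2\le t$ if and only if $R=tEE^T$ satisfies these conditions.*

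(b) *Assume that neither $a$ nor $b$ is an eigenvalue of $C$. Form $G_a$, $G_b$, $F$ and $G$ from $(C,E)$ by (4.1), and let*

$$
k_+=i_-(C-bI)-q,\qquad k_-=q-i_-(C-aI),\qquad k=k_++k_-,
$$

*so that $k$ is the number of eigenvalues of $C$ in $(a,b)$. Define*

$$
\gamma=\max\left\{\lambda_{k_+}(G_b),\ \ \lambda_{k_-}(-G_a),\ \ \sup_{0<\tau\le1}\lambda_k\!\left(\begin{bmatrix}\tau^{-1}F&G\\G&\tau F\end{bmatrix}\right)\right\}.\tag{6.2}
$$

*A feasible perturbation in (2.1) exists if and only if $\gamma<0$, and in that case*

$$
\psi_2=-1/\gamma,\tag{6.3}
$$

*where $\psi_2=0$ if $\gamma=-\infty$.*

**Proof.** (a) By Theorem 5.1 and (6.1), $ER_1E^T$ satisfies the conditions if and only if some feasible $\Delta H$ lies between $-R_1$ and $R_1$. Taking $R_1=tI$ proves the statement about $\psi_2$.

A feasible $\Delta H$ lies between $\pm R_1$ for $R_1=(\Delta H^2)^{1/2}$, which has the same norm as $\Delta H$. Conversely, suppose $-R_1\preceq\Delta H\preceq R_1$. In an orthonormal basis of eigenvectors of $\Delta H$, each diagonal entry of $\Delta H$ is bounded in modulus by the corresponding entry of $R_1$. A unitarily invariant norm is monotone in the singular values, and it does not increase when the off-diagonal entries are deleted [2, Chapter IV]. Hence $\|\Delta H\|\le\|R_1\|$.

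(b) Let $t>0$. By Lemma 3.1 with $\Gamma=t^{-1}I$, the number of nonnegative eigenvalues of $K+tWW^T$ is $i_+(K)$ plus the number of eigenvalues of $W^TK^{-1}W$ that are at most $-1/t$. For $R=tEE^T$, conditions (5.1) and (5.2) are lower bounds on three such counts. They are listed below, with the last row supplied by Lemma 4.1.

| $K$ | $W$ | Count required | $i_+(K)$ | $W^TK^{-1}W$ |
|---|---|---|---|---|
| $C-bI$ | $E$ | $N-q$ | $N-q-k_+$ | $G_b$ |
| $aI-C$ | $E$ | $q$ | $q-k_-$ | $-G_a$ |
| $T_\tau(C)$ | $\operatorname{diag}(E,E)$ | $N$ | $N-k$ | $\mathcal G(\tau)$ |

By part (a), $\psi_2\le t$ if and only if $\gamma\le-1/t$. This holds for every $t>0$, and the result follows. □

For $a=b=0$ and $q<i_-(C)$ we have $k=0$ and $k_-<0$. Only the first term of (6.2) remains, and (6.3) is the 2-norm formula of [8, Theorem 6.2]. In general, the first two terms solve the two one-sided problems. The third term is new and does not depend on $q$. It solves the problem of bounding the inverse without regard to the inertia, even if symmetry is not required.

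**Corollary 6.2.** *Let $-a=b=\delta>0$, suppose that $\pm\delta$ are not eigenvalues of $C$, and let $\gamma_0$ be the supremum in (6.2). There is a matrix $\Delta H\in\mathbb R^{n\times n}$, not necessarily symmetric, with $\sigma_{\min}(C+E\,\Delta H\,E^T)\ge\delta$ if and only if $\gamma_0<0$. The least 2-norm of such a matrix is $-1/\gamma_0$, and it is attained by a symmetric one.*

**Proof.** Let $t>0$ and $R=tEE^T$, so that (5.2) is equivalent to $\gamma_0\le-1/t$. Suppose that $\|\Delta H\|_2\le t$ and that $Y=C+E\,\Delta H\,E^T$ has $\sigma_{\min}(Y)\ge\delta$. Then

$$
\begin{bmatrix}-\delta\tau I&Y\\Y^T&-\delta\tau^{-1}I\end{bmatrix}\preceq T_\tau(C)+\operatorname{diag}(R,R).
$$

A singular value decomposition of $Y$ splits the left-hand side into $N$ blocks of order 2 with nonpositive determinants. Hence (5.2) holds.

Conversely, assume (5.2). For $\tau=1$ the matrix there is orthogonally similar to $\operatorname{diag}(C+R-bI,\ aI-C+R)$. If we take $q$ to be the number of nonnegative eigenvalues of the second block, then (5.1) holds. Theorem 6.1(a) now gives a suitable symmetric $\Delta H$ with $\|\Delta H\|_2\le t$. □

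As an illustration, take the KKT matrix

$$
C=\left[\begin{array}{cc|c}9&3&2\\3&-1&0\\\hline2&0&0\end{array}\right],\qquad\lambda(C)=\{-2,\ 5-\sqrt{27},\ 5+\sqrt{27}\}.
$$

Its inertia is $(1,2,0)$. We ask for inertia $(2,1,0)$ and an inverse of 2-norm at most 1, so $q=1$ and $-a=b=1$. Then $k_+=k=1$, $k_-=0$, and

$$
F=\frac1{33}\begin{bmatrix}1&-4\\-4&5\end{bmatrix},\qquad G=\frac1{33}\begin{bmatrix}1&7\\7&-17\end{bmatrix}.
$$

The optimal perturbation of [8] for $C-I$ has norm $\sqrt{58}-5\approx2.616$. It produces eigenvalues of about $-0.59$, $1$ and $10.21$, so it is infeasible. No multiple $tI$ is feasible either, because the two constraints require $t\ge\sqrt{58}-5$ and $t\le\sqrt{18}-3$.

For $\tau=2-\sqrt3$, the matrix $33\,\mathcal G(\tau)+11I$ is orthogonally similar to

$$
\left[\begin{array}{cc|cc}14&-1&\sqrt3&-4\sqrt3\\-1&4&-4\sqrt3&5\sqrt3\\\hline\sqrt3&-4\sqrt3&12&-15\\-4\sqrt3&5\sqrt3&-15&38\end{array}\right].
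$$

The leading block is positive definite and its Schur complement is $\operatorname{diag}(0,88/5)$. Thus $\lambda_1(\mathcal G(\tau))=-1/3$ and $\psi_2\ge3$. Equality is attained by the indefinite perturbation $\Delta H=\operatorname{diag}(-3,3)$, which gives the eigenvalues $-1$, $1$ and $8$.

## 7. Other Schatten norms

In [8] one explicit perturbation is optimal for all unitarily invariant norms. We now show that a gap of positive length separates the 2-norm from the Schatten norms $\|X\|_{(p)}=(\sum_i\sigma_i(X)^p)^{1/p}$, which include the trace and Frobenius norms. Write $\psi_{(p)}$ for the corresponding minimum in (2.1).

**Theorem 7.1.** *Let the input consist of $q$ and rational $C$, $a$, $b$ and $t\ge0$.*

(a) *Whether $\psi_2\le t$ can be decided in polynomial time.*

(b) *For each fixed rational $p\ge1$, deciding whether $\psi_{(p)}\le t$ is NP-hard, even if $a=-b$, $m=n$, and $A$ and $D$ are diagonal and positive definite. It is also NP-hard to approximate $\psi_{(p)}$ to relative error $N^{-c}$, for a constant $c$ depending only on $p$.*

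**Proof.** (a) We use Theorem 6.1(a) with $R=tEE^T$. Condition (5.1) requires the inertias of two rational matrices. After multiplication by $\tau$, the matrix in (5.2) is quadratic in $\tau$. The coefficients of its characteristic polynomial are therefore rational polynomials in $\tau$ of degree at most $4N$, and they can be found by interpolation.

By Descartes' rule, the signs of these coefficients determine the inertia. The inertia is thus constant between consecutive real zeros of those coefficients that do not vanish identically. We isolate these zeros and test one rational point in each resulting open subinterval of $(0,1)$. Continuity of $\lambda_{N+1}$ covers the remaining points. Each step takes polynomial time.

(b) It is NP-hard to decide whether a simple graph has a cut with at least $\kappa_0$ edges [4]. Let the graph have $g\ge2$ vertices, adjacency matrix $W$ and maximum cut size $\kappa$, and assume $1\le\kappa_0\le g^2$. Put $n=m=2g$ and

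$$
\begin{gathered}
\Lambda=\operatorname{diag}(2,3,\dots,g+1),\qquad\Omega=\operatorname{diag}(\omega_i)=\operatorname{diag}(\Lambda,\Lambda^{-1}),\\
M_1=\Lambda W\Lambda-W,\qquad M_2=W-\Lambda^{-1}W\Lambda^{-1},\qquad M=\operatorname{diag}(M_1,M_2).
\end{gathered}\tag{7.1}
$$

Let $-a=b=\delta=1/(g+2)$ and $q=m+g$. For $i=1\colon n$ define the positive rationals

$$
\nu_i=\frac{\omega_i}{\delta}-1,\qquad s_i=\frac{2\delta\nu_i}{(1+\nu_i)^2-\nu_i},\qquad d_i=\delta+s_i,\qquad\alpha_i=(1+\nu_i)s_i.
$$

They satisfy $\alpha_i^2=\nu_i(d_i^2-\delta^2)$. For a parameter $\eta>0$, take

$$
A=\operatorname{diag}(\alpha_i),\qquad D=\operatorname{diag}(d_i),\qquad H=\eta M-\operatorname{diag}(\nu_id_i).
$$

For $z=\pm\delta$, the (2,2) block of $C+E\,\Delta H\,E^T-zI$ is negative definite. Its Schur complement is

$$
H+\Delta H-zI+\operatorname{diag}\big(\nu_i(d_i-z)\big)=Z-(z/\delta)\Omega,\qquad Z=\Delta H+\eta M.
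$$

So $\Delta H$ is feasible precisely when $Z+\Omega$ has at least $g$ nonpositive eigenvalues and $Z-\Omega$ has at least $g$ nonnegative eigenvalues. Equivalently, $Z$ belongs to

$$
\mathcal Z=\{\,\Omega^{1/2}S\,\Omega^{1/2}:\ S=S^T,\ \lambda_g(S)\le-1,\ \lambda_{g+1}(S)\ge1\,\}.\tag{7.2}
$$

Lemma A.1 in Appendix A evaluates the distance from $\eta M$ to $\mathcal Z$. With $\eta=g^{-c_0}$ for a sufficiently large integer $c_0=c_0(p)$, it gives

$$
\big|\psi_{(p)}^p-\chi+8\kappa\eta^2\big|\le\eta^2,\qquad\chi=n-p\eta^2\operatorname{tr}(M_1M_2).
$$

Thus $\psi_{(p)}^p\le\chi-(8\kappa_0-1)\eta^2$ if $\kappa\ge\kappa_0$, and $\psi_{(p)}^p\ge\chi-(8\kappa_0-7)\eta^2$ otherwise. These two thresholds lie in $[1,n]$ and differ by $6\eta^2$, which is inverse polynomial in $N$. A rational $t$ with $t^p$ strictly between them can be found in polynomial time, and both assertions follow. □

The instances in part (b) have $q=m+n/2$. The theorem does not settle the complexity of the Schatten norm problem in the special case $D=0$, $q=m$.

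The same construction shows that the third term in (6.2) cannot be dropped at the cost of a constant factor. Take $g=1$, $M=0$, $\Omega=\operatorname{diag}(\omega,\omega^{-1})$ with $\omega>1$, and $0<\delta<1/\omega$. Every feasible $\Delta H$ has $|\det\Delta H|\ge1$, and $\begin{bmatrix}0&1\\1&0\end{bmatrix}$ is feasible, so $\psi_2=1$. Yet each constraint on its own is met by one of $\pm\omega^{-1}I$, whose norm is arbitrarily small.

## 8. Practical computation

To evaluate (6.2) it is enough to factorize $C-aI$ and $C-bI$. Symmetric indefinite factorizations reveal $k_+$ and $k_-$. A product of $\mathcal G(\tau)$ with a vector then costs two solves with each factorization, whatever the value of $\tau$. The Lanczos approach proposed in [8] can therefore be used without forming $F$ or $G$. Every $\tau$ with $\lambda_k(\mathcal G(\tau))<0$ gives a lower bound on $\psi_2$, and any other $\tau$ proves that the problem is infeasible.

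The proof of Theorem 5.1 also shows how to construct a perturbation. Given $t>\psi_2$, put $L=C-tEE^T$ and $B=t^{1/2}E$. Suppose that $a$ and $b$ are not eigenvalues of $L$ and that (5.3) and (5.4) hold for the pair $(L,B)$. The proof of Lemma 3.2 obtains the common positive subspace from a generalized eigenvalue problem of order $n$. After this subspace is enlarged to give $V$, Lemma 4.2 shows that

$$
\Delta H=t\,(V\Gamma^{-1}V^T-I)
$$

is feasible and has 2-norm at most $t$.

In the remaining cases one can apply the construction to $R=tEE^T+\epsilon I$ and keep the (1,1) block of $Y-C$. That block has 2-norm at most $t+\epsilon$. Since $0\preceq Y-C+R\preceq2R$, the discarded blocks have 2-norm at most $2\sqrt{\epsilon(t+\epsilon)}$, so the eigenvalue constraints hold to within $O(\epsilon^{1/2})$. We have not analysed the numerical stability of these constructions.

## Appendix A

**Lemma A.1.** *Fix $p\ge1$ and use the notation (7.1) and (7.2), with $n=2g\ge4$ and $\kappa$ the maximum cut size. There is a constant $c_0=c_0(p)$ such that, for $0<\eta\le g^{-c_0}$,*

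$$
\Big|\min_{Z\in\mathcal Z}\|Z-\eta M\|_{(p)}^p-n+\eta^2\big(p\operatorname{tr}(M_1M_2)+8\kappa\big)\Big|\le g^{c_0}\eta^3.
$$

**Proof.** Throughout, $O(x)$ denotes a scalar or matrix of norm at most $g^cx$, where $c$ depends only on $p$, and $\eta$ is at most a sufficiently high fixed power of $1/g$. In particular, $\Omega$, $\Omega^{-1}$ and $M$ are $O(1)$.

*An expansion.* Let $Z=\Omega^{1/2}S\,\Omega^{1/2}\in\mathcal Z$ with $Z=O(1)$, and write

$$
X=Z-\eta M,\qquad f=\|X\|_{(p)}^p-n,\qquad\xi=\|X^2-I\|_F,\qquad\zeta=\log|\det S|\ge0.
$$

Since $\|S^{-1}\|_2\le1$, we have $Z^{-1}=O(1)$. With $h(\sigma)=\sigma^p-1-p\log\sigma$ we can write $f=\sum_ih(\sigma_i(X))+p\log|\det X|$. Using $\det\Omega=1$ and expanding $\log\det(I-\eta Z^{-1}M)$, we obtain

$$
f=\sum_ih(\sigma_i(X))+p\zeta-p\eta\operatorname{tr}(Z^{-1}M)-\tfrac p2\eta^2\operatorname{tr}\big((Z^{-1}M)^2\big)+O(\eta^3).\tag{A.1}
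$$

The inequalities $h(\sigma)\ge\sigma-1-\log\sigma\ge(\sigma-1)^2/(2\max(1,\sigma)^2)$ show that $\xi^2=O(\sum_ih(\sigma_i(X)))$. Taylor expansion at $\sigma=1$ shows that

$$
\sum_ih(\sigma_i(X))=\tfrac{p^2}8\xi^2+O(\eta^3)\quad\text{if }\xi=O(\eta).\tag{A.2}
$$

*Location of a minimizer.* For $\Sigma=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_g)$ with $\varepsilon_i=\pm1$, let

$$
J=\begin{bmatrix}0&\Sigma\\\Sigma&0\end{bmatrix}.
$$

Then $J^2=I$, $J=\Omega^{1/2}J\,\Omega^{1/2}\in\mathcal Z$ and $\operatorname{tr}(JM)=0$. By (A.1) and (A.2), the choice $Z=J$ gives $f=O(\eta^2)$.

Now let $Z$ be a minimizer. Then $f\le O(\eta^2)$, so $Z=O(1)$, and (A.1) gives $\xi^2+\zeta=O(\eta)$. All eigenvalues of $S^2$ lie in $[1,\exp(2\zeta)]$, so

$$
Z\Omega^{-1}Z-\Omega=\Omega^{1/2}(S^2-I)\Omega^{1/2}=O(\zeta).\tag{A.3}
$$

Put $\rho=\xi+\zeta+\eta$, so that $Z^2-I=O(\rho)$. Multiplying (A.3) on the right by $Z$ gives $Z\Omega^{-1}-\Omega Z=O(\rho)$, that is,

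$$
z_{ij}(\omega_j^{-1}-\omega_i)=O(\rho).
$$

Unless $|i-j|=g$, the factor in parentheses has modulus at least $(g+1)^{-2}$, and so $z_{ij}=O(\rho)$. The diagonal of $Z^2-I$ then gives $z_{i,i+g}^2=1+O(\rho)$. Hence $Z=J+O(\rho)$ for some choice of $\Sigma$, and consequently $\operatorname{tr}(Z^{-1}M)=O(\rho)$.

Returning to (A.1), we find $\xi^2+\zeta=O(\eta(\xi+\zeta+\eta))$. For small $\eta$ this implies $\xi=O(\eta)$ and $\zeta=O(\eta^2)$. Therefore

$$
Z=J+\eta U,\qquad U=O(1),\qquad\zeta=O(\eta^2).\tag{A.4}
$$

*The lower bound.* Let $Z\in\mathcal Z$ satisfy (A.4), and partition $U$ into $g\times g$ blocks. From (A.3) we have $U\Omega^{-1}J+J\Omega^{-1}U=O(\eta)$, and the (1,2) block of this relation yields

$$
U_{22}=-\Lambda^{-1}\Sigma U_{11}\Sigma\Lambda^{-1}+O(\eta).\tag{A.5}
$$

The sums below run over all ordered pairs $1\le i,j\le g$. For each pair we abbreviate

$$
\begin{gathered}
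e=\varepsilon_i\varepsilon_j,\qquad\theta=\frac1{(i+1)(j+1)},\qquad u=(U_{11})_{ij},\qquad w=W_{ij}\in\{0,1\},\\
m_1=(M_1)_{ij}=(\theta^{-1}-1)w,\qquad m_2=(M_2)_{ij}=(1-\theta)w,\qquad y=(1-\theta)u-m_1-em_2.
\end{gathered}
$$

We have $X^2-I=\eta\big(J(U-M)+(U-M)J\big)+O(\eta^2)$. By (A.5), the $(i,j)$ entry of its (1,2) block is $\eta\varepsilon_jy+O(\eta^2)$. Discarding the diagonal blocks gives

$$
\xi^2\ge2\eta^2\sum y^2+O(\eta^3).\tag{A.6}
$$

From $Z^{-1}=J-\eta JUJ+O(\eta^2)$ and (A.5) we also obtain

$$
\operatorname{tr}(Z^{-1}M)=-\eta\sum(e-1)(1-\theta)uw+O(\eta^2),\qquad
\operatorname{tr}\big((Z^{-1}M)^2\big)=2\sum em_1m_2+O(\eta).
$$

Substituting in (A.1), using (A.2) and discarding $p\zeta\ge0$, we arrive at

$$
f\ge\eta^2\sum\Big(\tfrac{p^2}4y^2+p(e-1)(1-\theta)uw-p\,em_1m_2\Big)+O(\eta^3).\tag{A.7}
$$

Now $(1-\theta)u=y+m_1+em_2$, and

$$
(e-1)w(m_1+em_2)=(e-1)(m_1-m_2)=(e-1)m_1m_2.
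$$

The summand in (A.7) therefore equals

$$
\big(\tfrac p2y+(e-1)w\big)^2-(e-1)^2w-p\,m_1m_2.\tag{A.8}
$$

The sum $\sum(e-1)^2w$ is eight times the size of the cut defined by $\Sigma$, and $\sum m_1m_2=\operatorname{tr}(M_1M_2)$. Hence

$$
f\ge-\eta^2\big(8\kappa+p\operatorname{tr}(M_1M_2)\big)+O(\eta^3).
$$

*The upper bound.* Let $\Sigma$ define a maximum cut. Choose the symmetric matrix $U_{11}$ so that the first term in (A.8) vanishes for every pair. Since $\theta\le1/4$, we have $U_{11}=O(1)$. Define $U_{22}$ by (A.5) without the error term, and let $U=\operatorname{diag}(U_{11},U_{22})$.

The matrix $K=\Omega^{-1/2}U\Omega^{-1/2}$ has the form $\operatorname{diag}(K_1,-\Sigma K_1\Sigma)$, so $JK+KJ=0$ and $(J+\eta K)^2=I+\eta^2K^2$. It follows that

$$
S=(J+\eta K)(I+\eta^2K^2)^{-1/2}=J+\eta K+O(\eta^2)
$$

is symmetric and orthogonal. Being close to $J$, it has $g$ eigenvalues of each sign. Thus $Z=\Omega^{1/2}S\,\Omega^{1/2}=J+\eta U+O(\eta^2)$ lies in $\mathcal Z$ and has $\zeta=0$.

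Because $U-M$ is block diagonal, the diagonal blocks of $X^2-I$ are $O(\eta^2)$. So (A.6) and (A.7) hold with equality up to $O(\eta^3)$, and this $Z$ attains the lower bound to within $O(\eta^3)$. □
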